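\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

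\title{Can the Deterministic Term Amplify the Noise\\ in Stochastic Gradient Descent?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies mini-batch stochastic gradient descent (SGD) on a smooth convex objective $F+h$, where the gradient of the finite sum $F$ is sampled and the gradient of $h$ is exact. We ask how much $h$, which carries no noise, can increase the variance of the iterates. Suppose that the gradient noise is bounded by $G$ and that its covariance is at most $\tau$ times the curvature of $F$. In dimension $d$, after $K$ steps with step size $\eta$ and batch size $B$, we show that the worst-case variance is, up to absolute constants,
\[
\min\Big\{\frac{\eta^2G^2T}{B},\ \frac{\eta\tau d}{B}+\frac{\eta^2G^2\sqrt{dT}}{B^{3/2}}\Big\},
\qquad T=\min\{K,\lceil 1/(\eta\lambda)\rceil\},
\]
where $\lambda\ge0$ is the convexity parameter. The first entry is the classical bound, so its linear growth in $T$ improves to a square root. The term $\eta\tau d/B$ was known for least squares. We obtain it for general convex losses and every convex $h$, with the optimal leading constant $1/2$. The square-root term comes from the discreteness of sampling. A convex $h$ can produce it even for quadratic $F$, where Gaussian noise with the same covariance never does. We also show that the mean squared distance to the minimizer admits no such improvement.
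\end{abstract}

\section{Introduction}

Many learning tasks lead to the problem
\begin{equation}\label{eq:problem}
\min_{\x\in\R^d}\ \psi(\x):=F(\x)+h(\x),\qquad F(\x):=\frac1n\sum_{i=1}^nf_i(\x),
\end{equation}
in which $F$ averages a loss over a large sample and $h$ has a cheap gradient. The term $h$ may be a regularizer, or a loss on a small second dataset. Mini-batch SGD samples the first part and differentiates the second exactly:
\begin{equation}\label{eq:sgd}
\x_{k+1}=\x_k-\eta\Big(\frac1B\sum_{j=1}^B\frac{\nabla f_{\xi_{k,j}}(\x_k)}{np_{\xi_{k,j}}}+\nabla h(\x_k)\Big).
\end{equation}
Here the indices are independent and $\Prob(\xi_{k,j}=i)=p_i>0$.

Li, Xu, and Xing \cite{LXX} observed that $F$ and $h$ enter the theory of \eqref{eq:sgd} in different ways. Let $f_i$ be $L_i$-smooth, $h$ be $L_h$-smooth, and $\psi$ be $\lambda$-strongly convex with minimizer $\x^*$. They proved that, for
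\begin{equation}\label{eq:LXXstep}
\eta\le\frac{2}{(s_F+1)\big(\frac1n\sum_iL_i+L_h+\lambda\big)},\qquad
s_F:=\frac{2}{B\lambda^2n}\sum_{i=1}^n\frac{L_i^2}{np_i},
\end{equation}
the error $\E\|\x_k-\x^*\|^2$ is at most a geometrically decaying term plus a radius $R$. This radius lies between $\eta\sigma_F/\lambda$ and $2\eta\sigma_F/\lambda$, where $\sigma_F$ is the variance of the mini-batch gradient at $\x^*$. They interpret the curvature of $h$ as damping the sampling noise, and they measure how the radius responds to the weight of a quadratic $h$.

The radius combines the offset of the mean iterate from $\x^*$ with the scatter of the iterate around its mean. All of the scatter originates in $F$, but it passes through $\nabla h$ at every step. This leads to the following question:

\medskip
\emph{By how much can a convex term $h$, whose gradient is computed without error, increase the variance that the sampling of $F$ gives to the iterates?}
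\medskip

There are two reasons to ask. First, the variance is half the mean squared distance between two independent runs. It measures reproducibility, and it is the part of the error that averaging several runs removes. Second, the analogous question for Gibbs measures has a clean answer. By the Brascamp--Lieb inequality \cite{BL}, if $F$ is a positive definite quadratic, then passing from a density proportional to $e^{-F}$ to one proportional to $e^{-F-h}$ cannot increase the covariance. SGD has anisotropic and discrete noise and is not reversible, so that inequality does not apply to it.

Earlier results on the variance of SGD fall into two groups. The first group allows nonlinear gradients and relies on contraction. It includes mean square bounds \cite{Gower,LXX}, concentration inequalities for contractive Markov chains \cite{JO}, and the variance and concentration bounds of Merad and Ga\"iffas \cite{MG}. For noise of size $G$, this approach gives variance of order $\eta G^2/(B\lambda)$. Without strong convexity it gives $\eta^2G^2K/B$ after $K$ steps. Ahn et al.\ \cite{Ahn} showed that the resulting trade-off between accuracy and reproducibility is optimal over all smooth convex problems. These bounds do not use the directions in which the noise acts.

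The second group uses those directions, but needs linear dynamics or a limit $\eta\to0$. For least squares, a standard hypothesis is that the noise covariance is at most $\tau$ times the Hessian \cite{BM}. Under it, Jain et al.\ \cite{Jain} bounded the stationary covariance by a multiple of $\eta\tau I$, with no factor $1/\lambda$. This is the result closest to ours. Its proof uses a closed linear equation for the covariance, which is lost once $F$ or $h$ is not quadratic. For smoother objectives, Gaussian limits and expansions in $\eta$ are available \cite{Pflug,DDB,Seo}. Zhang et al.\ \cite{ZHCX} allow a nondifferentiable drift. They show that the bias can have order $\sqrt\eta$, and that replacing the noise by a Gaussian costs $O(\eta^{3/2})$ in squared Wasserstein distance. The constants in these asymptotic statements depend on the problem, so they do not control the worst case over $h$ at a given step size.

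In this paper we determine that worst case. Unlike \cite{LXX}, we assume that the $f_i$ and $h$ are convex, and we impose a nonlinear form of the hypothesis of \cite{BM} on $F$ alone. We need neither strong convexity nor second derivatives. The contributions are the following.

\begin{itemize}
\item We prove a variance bound that holds uniformly over convex $h$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:T}). The classical factors $K$ and $1/\lambda$ become $\sqrt K$ and $1/\sqrt\lambda$. For a Lipschitz statistic with values in $\R^m$, the bound depends on $m$ and not on $d$.

\item We show that the stationary covariance is at most $(\frac12+o(1))\frac{\eta\tau}{B}I$ as $\eta\to0$, and that $\frac12$ is optimal. For the three supervised losses considered in \cite{LXX}, with any smooth convex $h$, the covariance is $O(\eta\tau/B)$ under \eqref{eq:LXXstep} and our standing step size condition (Theorem~\ref{thm:local} and Corollary~\ref{cor:local}).

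\item We prove a lower bound that matches in all of $\eta,B,K,\lambda,G,\tau$, and $d\ge2$ (Theorem~\ref{thm:lower}). A convex $h$ can multiply the variance by the square root of the condition number. On the same instance, a Gaussian model of the noise predicts no amplification beyond a constant (Proposition~\ref{prop:gauss}).

\item We show that the radius $R$ of \cite{LXX} can consist almost entirely of bias (Theorem~\ref{thm:bias}). Independent runs then agree with each other much more closely than they agree with $\x^*$.
\end{itemize}

The proof of the upper bound adapts two known ideas. One is Marton's sequential coupling \cite{Marton}, which was applied to random dynamical systems in \cite{DGW}. The other is to decompose a measure by conditioning on a Gaussian observation, as in stochastic localization \cite{Eldan,EM}.

Section~\ref{sec:2} collects notation, standard facts, and examples. Section~\ref{sec:3} proves the upper bounds. Section~\ref{sec:4} shows what the deterministic term can do to the variance and to the mean. Section~\ref{sec:5} concludes.

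\section{Preliminaries}\label{sec:2}

We first fix notation and recall the facts used later. We then state the condition on the noise and check it on examples.

\subsection{Notations}

The norm $\|\cdot\|$ is Euclidean, $u_+=\max\{u,0\}$, and $\Pi_\X$ is the projection onto a closed convex set $\X$. For a random vector $Z$, we write $\Cov(Z)$ for its covariance matrix and $\Var(Z)=\E\|Z-\E Z\|^2$. The letters $c$ and $C$ denote positive absolute constants, and $C_\varepsilon$ depends only on $\varepsilon$. Put
\[
\ell_i:=\frac{f_i}{np_i},\qquad \bz_i(\x):=\nabla\ell_i(\x)-\nabla F(\x),\qquad
\Sigma(\x):=\sum_{i=1}^np_i\,\bz_i(\x)\bz_i(\x)^\top .
\]
Thus $F=\sum_ip_i\ell_i$, and $\Sigma$ is the covariance of one sampled gradient.

\subsection{Convexity and Probability Inequalities}

A function is $L$-smooth if its gradient is $L$-Lipschitz. We allow the convexity parameter to be zero, in which case strong convexity means convexity.

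\begin{lemma}[{\cite[Section 2.1]{Nesterov}}]\label{lem:coco}
If $\phi:\R^d\to\R$ is $L$-smooth and $\lambda$-strongly convex, then $D=\langle\nabla\phi(\y)-\nabla\phi(\x),\y-\x\rangle$ satisfies
\[
\|\nabla\phi(\y)-\nabla\phi(\x)\|^2\le LD,\qquad \lambda\|\y-\x\|^2\le D\le L\|\y-\x\|^2 .
\]
\end{lemma}

\begin{lemma}[{\cite[Chapter 3]{BLM}}]\label{lem:ES}
\emph{(Efron--Stein.)} If $Z$ is a function of independent variables $I_1,\dots,I_N$, and $Z^{(t)}$ is obtained by resampling $I_t$, then $\Var(Z)\le\frac12\sum_t\E\|Z-Z^{(t)}\|^2$.

\emph{(Gaussian Poincar\'e.)} A real $M$-Lipschitz function of a standard Gaussian vector has variance at most $M^2$.
\end{lemma}

\begin{lemma}[{\cite[Chapters 2 and 9]{CT}}]\label{lem:info}
Let $Z\in\R^m$ be a function of finitely valued variables $I_1,\dots,I_N$. Let $Y=Z+\sigma\bw$, where $\bw$ is an independent standard Gaussian vector. Then the mutual information satisfies
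\[
\sum_{t=1}^N\mathsf I(I_t;Y\mid I_1,\dots,I_{t-1})=\mathsf I(I_1,\dots,I_N;Y)\le\frac{\E\|Z\|^2}{2\sigma^2}.
\]
\end{lemma}

We also use the maximal inequality $\Prob(\max_kM_k\ge u)\le\E M_1/u$ for a nonnegative supermartingale $(M_k)$.

\subsection{The Noise Condition and Its Applications}\label{sec:examples}

\begin{definition}
Let $\X\subseteq\R^d$ be closed and convex with nonempty interior. The \emph{noise condition} holds on $\X$ with constants $\tau,G>0$ if, for all $\x,\y\in\X$ and all $i$,
\begin{equation}\label{eq:noise}
\|\bz_i(\y)\|\le G,\qquad
(\y-\x)^\top\Sigma(\y)(\y-\x)\le\tau\,\langle\nabla F(\y)-\nabla F(\x),\y-\x\rangle .
\end{equation}
\end{definition}

If $F$ is twice continuously differentiable, the second inequality follows from $\Sigma(\y)\preceq\tau\nabla^2F(\x)$ for $\x,\y\in\X$. It says that there is little noise in directions in which $F$ is nearly flat. The term $h$ does not appear in it.

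\textbf{Additive noise.} Let $\ell_i(\x)=\frac12\x^\top H\x-\ba_i^\top\x$ with $H\succeq0$. Then $\Sigma$ is constant, and the condition holds on $\R^d$ whenever $\Sigma\preceq\tau H$.

The next three examples are the supervised losses of \cite{LXX}. Let $p_i=1/n$ and $f_i(\x)=\varphi_i(\ba_i^\top\x)$ with $\|\ba_i\|=\alpha$, and let $\X$ be the ball of radius $\rho$ about $\x^*$. We may take $G$ to be twice any bound for $\|\nabla f_i\|$ on $\X$. A variance is at most a second moment, so for $\tau$ it suffices to check that
\begin{equation}\label{eq:scalar}
\varphi_i'(u)^2(u-w)^2\le\tau\,(\varphi_i'(u)-\varphi_i'(w))(u-w),\qquad u=\ba_i^\top\y,\quad w=\ba_i^\top\x .
\end{equation}

\textbf{Least squares.} Let $\varphi_i(u)=\frac12(u-b_i)^2$, and let $r>0$ bound the absolute residuals at $\x^*$. With $\rho=r/\alpha$, the residuals on $\X$ are at most $2r$. We obtain $\tau=4r^2$ and $G=4r\alpha$, and the smoothness constant is $L=\alpha^2$.

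\textbf{Squared hinge loss.} Let $\varphi_i(u)=\frac12(1-b_iu)_+^2$ with $b_i=\pm1$, and let $r>0$ bound $(1-b_i\ba_i^\top\x^*)_+$. The same constants work. Indeed, $s=1-b_iu$ and $s'=1-b_iw$ satisfy $s\le2r$ and $|s-s'|\le2r$. Inequality \eqref{eq:scalar} is trivial for $s\le0$. It follows from $s^2\le\tau$ when $s,s'\ge0$, and from $s(s-s')\le\tau$ when $s>0>s'$.

\textbf{Logistic regression.} Let $\varphi_i(u)=\log(1+e^{-b_iu})$ with $b_i=\pm1$, so that $L=\alpha^2/4$. Here $\varphi_i'(u)^2=e^{-b_iu}\varphi_i''(u)$ and $|\varphi_i'''|\le\varphi_i''$. With $\rho=1/\alpha$, we obtain $\tau=\max_i\exp(3-b_i\ba_i^\top\x^*)$ and $G=2\min\{\alpha,\sqrt{L\tau}\}$.

In these three examples the constants depend on $h$ only through the fit at $\x^*$, and
\begin{equation}\label{eq:glm}
G^2\le4L\tau,\qquad G\le8L\rho .
\end{equation}

\section{Variance Analysis}\label{sec:3}

This section proves the main theorem and then applies it to the stationary distribution. The following assumption is in force throughout.

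\medskip
\noindent\textbf{Assumption.} On $\R^d$, each $\ell_i$ is convex and $L$-smooth, $h$ is convex and $L_h$-smooth, and $\psi$ is $\lambda$-strongly convex with $\lambda\ge0$. The noise condition holds on $\X$, and $0<\eta(L+L_h)\le3/2$.
\medskip

We first keep the iterates in $\X$ by projection. For $\X=\R^d$ this is exactly \eqref{eq:sgd}, and Theorem~\ref{thm:local} removes the projection when $\X$ is a ball about $\x^*$.

\medskip
\noindent\textbf{Algorithm} (mini-batch SGD). Fix $\x_1\in\X$. For $k=1,\dots,K$:
\begin{enumerate}
\item draw $\xi_{k,1},\dots,\xi_{k,B}$ independently from $p$, and let $\psi_k=\frac1B\sum_j\ell_{\xi_{k,j}}+h$;
\item set $\x_{k+1}=\Pi_\X(\x_k-\eta\nabla\psi_k(\x_k))$.
\end{enumerate}

Two scales govern the result:
\[
\theta:=\frac{\eta\tau}{B},\qquad \omega:=\frac{\eta G}{B}.
\]
The first is the order of the variance per coordinate in a quadratic model. The second is the displacement caused by the noise in one sample. The next lemma records the classical stability argument; see, for example, \cite{HRS}.

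\begin{lemma}\label{lem:stab}
Let $\x_k$ and $\x_k'$ be two runs with the same indices, both with or both without the projection. Then $\|\x_k-\x_k'\|$ is nonincreasing, and
\begin{equation}\label{eq:contract}
\E\|\x_{k+1}-\x_{k+1}'\|^2\le(1-\eta\lambda/2)^k\|\x_1-\x_1'\|^2 .
\end{equation}
In the Algorithm, changing one index moves $\x_{K+1}$ by at most $2\omega$, and every $1$-Lipschitz map $\Phi:\X\to\R^m$ satisfies
\begin{equation}\label{eq:classical}
\Var\Phi(\x_{K+1})\le BK\omega^2 .
\end{equation}
\end{lemma}

\begin{proof}
The function $\psi_k$ is convex and $(L+L_h)$-smooth, and projections are nonexpansive. By Lemma~\ref{lem:coco},
\[
\|\x_{k+1}-\x_{k+1}'\|^2\le\|\x_k-\x_k'\|^2-\frac\eta2\langle\nabla\psi_k(\x_k)-\nabla\psi_k(\x_k'),\x_k-\x_k'\rangle .
\]
This gives monotonicity, and taking expectations gives \eqref{eq:contract}. Replacing an index $i$ by $i'$ at iteration $k$ moves all later iterates by at most $\frac\eta B\|\bz_i(\x_k)-\bz_{i'}(\x_k)\|\le2\omega$. For independent $i,i'$, the mean square of this quantity is at most $2\omega^2$. The Efron--Stein inequality gives \eqref{eq:classical}.
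\end{proof}

Our main theorem replaces the number of samples $BK$ in \eqref{eq:classical} by its square root, at the price of a term that does not grow with $K$.

\begin{theorem}\label{thm:main}
For every $1$-Lipschitz map $\Phi:\X\to\R^m$, every $K\ge1$, and every $\varepsilon\in(0,1]$, the output of the Algorithm satisfies
\begin{equation}\label{eq:main}
\Var\Phi(\x_{K+1})\le(1+\varepsilon)(1+36\eta L)\,\frac{m\theta}{2}+100\,\omega^2\sqrt{\frac{mBK}{\varepsilon}} .
\end{equation}
\end{theorem}

\begin{proof}
List the $N=BK$ indices in the order of drawing as $I_1,\dots,I_N$, and put
\[
a=\eta L,\qquad A=(1+36a)\theta/2,\qquad \gamma=\omega^2\sqrt N .
\]
We first show that changing the law of the indices cannot move the output far. We then show that a large variance would provide a change of law that does move it far.

\emph{Step 1: a coupling.} Let $\nu$ be a probability distribution on $\{1,\dots,n\}^N$ with full support. Let $\nu_t(i)$ be the conditional probability that the $t$th index equals $i$, given the earlier ones. Define
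\[
\chi_t^2=\sum_i\frac{(\nu_t(i)-p_i)^2}{p_i},\qquad Q(\nu)=\sum_{t=1}^N\E_\nu\chi_t^2 .
\]
Let $\y_k$ be the iterates started at $\x_1$ and driven by $(J_1,\dots,J_N)\sim\nu$. We claim that there is a coupling for which
\begin{equation}\label{eq:transport}
\E\|\y_{K+1}-\x_{K+1}\|^2\le A\,Q(\nu)+32\gamma\sqrt{Q(\nu)} .
\end{equation}

Given the earlier pairs, draw $(I_t,J_t)$ from a maximal coupling of $p$ and $\nu_t$, where $\nu_t$ is evaluated at $J_1,\dots,J_{t-1}$. Both sequences have the required laws. The conditional probability of $I_t\ne J_t$ is $\frac12\sum_i|\nu_t(i)-p_i|\le\chi_t/2$.

Fix an iteration $k$ and condition on all earlier batches. Until \eqref{eq:onestep}, sums over $t$ run over the current batch. Write $\bv=\y_k-\x_k$ and $D=\langle\nabla F(\y_k)-\nabla F(\x_k),\bv\rangle$. The difference of the two search directions is $\bu_1+\bu_2+\bu_3$, where
\begin{gather*}
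\bu_1=\nabla h(\y_k)-\nabla h(\x_k),\qquad
\bu_2=\frac1B\sum_t\big(\nabla\ell_{I_t}(\y_k)-\nabla\ell_{I_t}(\x_k)\big),\\
\bu_3=\frac1B\sum_t\big(\bz_{J_t}(\y_k)-\bz_{I_t}(\y_k)\big).
\end{gather*}
The weights $w_1=\frac34-\frac a2$, $w_2=\frac18+\frac a2$, and $w_3=\frac18$ sum to one. Hence
\begin{equation}\label{eq:three}
\|\y_{k+1}-\x_{k+1}\|^2\le\|\bv\|^2+\sum_{l=1}^3\Big(-2\eta\langle\bu_l,\bv\rangle+\frac{\eta^2}{w_l}\|\bu_l\|^2\Big).
\end{equation}
Since $w_1\ge\eta L_h/2$, the term $l=1$ is nonpositive by Lemma~\ref{lem:coco}; it is omitted if $L_h=0$. The same lemma gives $\|\bu_2\|^2\le L\langle\bu_2,\bv\rangle$, and $\E\langle\bu_2,\bv\rangle=D$. So the term $l=2$ has expectation at most
\begin{equation}\label{eq:diss}
-\eta\Big(2-\frac a{w_2}\Big)D=-\frac{2\eta D}{1+4a}.
\end{equation}

For $l=3$, note that $\Sigma(\y)\preceq\tau LI$ on $\X$. This follows from \eqref{eq:noise} at interior points, where $\y-\x$ can have any direction, and by continuity elsewhere. Given the earlier pairs, the $t$th summand of $B\bu_3$ has second moment at most $2G^2\chi_t$ and mean
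\[
\bmu_t=\sum_i(\nu_t(i)-p_i)\bz_i(\y_k).
\]
By Cauchy--Schwarz, $\langle\bmu_t,\bu\rangle^2\le\chi_t^2\,\bu^\top\Sigma(\y_k)\bu$ for every $\bu$. Therefore
\[
|\langle\bmu_t,\bv\rangle|\le\chi_t\sqrt{\tau D},\qquad \|\bmu_t\|^2\le\tau L\chi_t^2 .
\]
Splitting $\bu_3$ into a sum of martingale differences and $\frac1B\sum_t\bmu_t$ gives
\[
8\eta^2\,\E\|\bu_3\|^2\le8\eta^2\Big(\frac{4G^2}{B^2}\sum_t\E\chi_t+\frac{2\tau L}B\sum_t\E\chi_t^2\Big)
=\sum_t\E\big[32\omega^2\chi_t+16a\theta\chi_t^2\big].
\]
The inner product term for $l=3$ is absorbed by \eqref{eq:diss}, because
\[
\frac1B\sum_t\Big(2\eta\chi_t\sqrt{\tau D}-\frac{2\eta D}{1+4a}\Big)\le\frac{(1+4a)\theta}{2}\sum_t\chi_t^2 .
\]
Inserting these bounds into \eqref{eq:three}, we obtain
\begin{equation}\label{eq:onestep}
\E\|\y_{k+1}-\x_{k+1}\|^2\le\|\y_k-\x_k\|^2+\sum_t\E\big[A\chi_t^2+32\omega^2\chi_t\big].
\end{equation}
Now take full expectations, sum over $k$, and use $\sum_{t=1}^N\E\chi_t\le\sqrt{NQ(\nu)}$. This proves \eqref{eq:transport}.

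\emph{Step 2: conditioning on a noisy observation.} Let
\[
Z=\Phi(\x_{K+1})-\E\Phi(\x_{K+1}),\qquad V=\E\|Z\|^2,\qquad \beta=\varepsilon/4 .
\]
We may assume that
\begin{equation}\label{eq:Vlarge}
V>3\gamma\sqrt{m/\beta},
\end{equation}
since otherwise \eqref{eq:main} holds. Set $\sigma^2=V/(\beta m)$. By \eqref{eq:classical} and \eqref{eq:Vlarge}, $N\omega^2V\ge V^2>9N\omega^4m/\beta$. Consequently,
\begin{equation}\label{eq:sigma}
\sigma\ge3\omega/\beta\ge12\omega .
\end{equation}

Let $Y=Z+\sigma\bw$ as in Lemma~\ref{lem:info}. Let $\nu^Y$ be the conditional law of $(I_1,\dots,I_N)$ given $Y$, which has full support, and put $\bar Q=\E\,Q(\nu^Y)$. We have
\[
V=\E\langle\E[Z\mid Y],Y\rangle,\qquad \E\|Y\|^2=(1+1/\beta)V .
\]
Cauchy--Schwarz gives $\E\|\E[Z\mid Y]\|^2\ge\beta V/(1+\beta)$. On the other hand, $\E[Z\mid Y]$ is the change in the mean of $\Phi(\x_{K+1})$ when the law of the indices is replaced by $\nu^Y$. Since $\Phi$ is $1$-Lipschitz, \eqref{eq:transport} and Jensen's inequality give
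\begin{equation}\label{eq:VQ}
\frac{\beta}{1+\beta}V\le A\bar Q+32\gamma\sqrt{\bar Q}.
\end{equation}

\emph{Step 3: the size of $\bar Q$.} Let $\varrho_t$ be the conditional density of $Y$ given $I_1,\dots,I_{t-1}$, and let $\varrho_{t,i}$ be the density when we also condition on $I_t=i$. By Bayes' rule, $\nu^Y_t(i)=p_ir_{t,i}$ with $r_{t,i}=\varrho_{t,i}(Y)/\varrho_t(Y)\in(0,1/p_i]$. For a function $\phi$, write
\[
\mathcal S[\phi(r)]=\sum_{t=1}^N\sum_{i=1}^np_i\,\E\,\phi(r_{t,i}).
\]
Then $\bar Q=\mathcal S[(r-1)^2]$. For $\phi(r)=r\log r-r+1$, the $t$th term is $\mathsf I(I_t;Y\mid I_1,\dots,I_{t-1})$. Lemma~\ref{lem:info} therefore gives
\begin{equation}\label{eq:kl}
\mathcal S[r\log r-r+1]\le\frac V{2\sigma^2}=\frac{\beta m}2 .
\end{equation}

We also need a fourth moment. Given $I_1,\dots,I_{t-1}$, the expectation of $(r_{t,i}-1)^4$ is $\int(\varrho_{t,i}-\varrho_t)^4/\varrho_t^3$. The density $\varrho_t$ is an average over $(I_t,\dots,I_N)$ of Gaussian densities with covariance $\sigma^2I$ and center $Z$. The density $\varrho_{t,i}$ is the same average, with the $t$th index replaced by $i$ in each center. By Lemma~\ref{lem:stab}, corresponding centers are at distance $s\sigma$ with $s\le2\omega/\sigma$, and $s\le1/6$ by \eqref{eq:sigma}. The likelihood ratio of two such Gaussians has $j$th moment $e^{j(j-1)s^2/2}$. For that pair, the integral thus equals
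\[
e^{6s^2}-4e^{3s^2}+6e^{s^2}-3\le3s^4+19s^6+\sum_{j\ge4}\frac{(6s^2)^j}{j!}\le4s^4 .
\]
The function $(u,w)\mapsto(u-w)^4/w^3$ is jointly convex for $w>0$, so the bound passes to the averages. Hence
\begin{equation}\label{eq:fourth}
\mathcal S[(r-1)^4]\le4N(2\omega/\sigma)^4=64\gamma^2/\sigma^4 .
\end{equation}

The fourth derivative of $r\log r$ is positive, so Taylor's formula at $r=1$ gives
\[
(r-1)^2\le2(r\log r-r+1)+\tfrac13(r-1)^3 .
\]
With \eqref{eq:kl}, \eqref{eq:fourth}, and Cauchy--Schwarz, this yields $\bar Q\le\beta m+3\gamma\sigma^{-2}\sqrt{\bar Q}$. By \eqref{eq:Vlarge},
\[
\sqrt{\bar Q}\le\sqrt{\beta m}+\frac{3\gamma\beta m}{V}\le(1+\beta)\sqrt{\beta m}.
\]
Substitution into \eqref{eq:VQ} gives
\[
V\le(1+\beta)^3Am+32(1+\beta)^2\gamma\sqrt{m/\beta}.
\]
Since $(1+\beta)^3\le1+\varepsilon$ and $64(1+\beta)^2\le100$, the theorem follows.
\end{proof}

The right-hand side of \eqref{eq:main} does not involve $h$ or $\lambda$. With the usual choice $\eta\asymp K^{-1/2}$ for convex problems, it gives $\Var(\x_{K+1})=O(K^{-1/2})$, whereas \eqref{eq:classical} does not tend to zero. Without the noise condition, a deviation of constant order is unavoidable at the corresponding accuracy \cite[Theorem 1]{Ahn}.

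For $m=1$, the proof also covers deterministic step sizes $\eta_k\le\eta$. Take $\gamma=G^2B^{-3/2}(\sum_k\eta_k^4)^{1/2}$ and replace $3$ by $18$ in \eqref{eq:Vlarge}. Then $\sigma^2\ge144\gamma\ge144(\eta_kG/B)^2$ for every $k$, which replaces \eqref{eq:sigma}, and the rest is unchanged. Thus $\sum_k\eta_k^4<\infty$ keeps the variance bounded for all time. The classical argument needs $\sum_k\eta_k^2<\infty$.

When $\lambda>0$, the algorithm forgets old samples, and $K$ can be replaced by
\[
T:=\min\{K,\lceil1/(\eta\lambda)\rceil\}\qquad(T:=K\text{ if }\lambda=0).
\]

\begin{corollary}\label{cor:T}
In the setting of Theorem~\ref{thm:main},
\begin{equation}\label{eq:upper}
\Var\Phi(\x_{K+1})\le C\min\big\{BT\omega^2,\ m\theta+\omega^2\sqrt{mBT}\big\}.
\end{equation}
\end{corollary}

\begin{proof}
Let $V_k$ be the supremum of $\Var\Phi(\x_{k+1})$ over $\x_1\in\X$ and $1$-Lipschitz maps $\Phi:\X\to\R^m$. For $k\le T$, \eqref{eq:classical} and \eqref{eq:main} bound $V_k$ by the right-hand side of \eqref{eq:upper}. Suppose that $K>T$. By \eqref{eq:contract}, the map $\x\mapsto\E[\Phi(\x_{k+T+1})\mid\x_{k+1}=\x]$ has squared Lipschitz constant at most $(1-\eta\lambda/2)^T\le e^{-1/2}$. The law of total variance gives $V_{k+T}\le V_T+e^{-1/2}V_k$. Hence $V_K\le3\max_{k\le T}V_k$.
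\end{proof}

We now return to the unprojected iteration \eqref{eq:sgd}, with $\lambda>0$. By \eqref{eq:contract}, its transition kernel is a strict contraction in the $2$-Wasserstein distance. The law of $\x_k$ therefore converges in that distance to an invariant law that does not depend on $\x_1$. Let $\x_\infty$ have this law. The next theorem needs the noise condition only near the minimizer.

\begin{theorem}\label{thm:local}
Let $\lambda>0$, and let $\X$ be the ball of radius $\rho$ about $\x^*$. For every $1$-Lipschitz map $\Phi:\R^d\to\R^m$ and every $\varepsilon\in(0,1]$,
\begin{equation}\label{eq:local}
\Var\Phi(\x_\infty)\le(1+\varepsilon)(1+36\eta L)\frac{m\theta}2
+C_\varepsilon\bigg[\Big(\frac\eta B\Big)^{3/2}G^2\sqrt{\frac m\lambda}+\Big(\frac{\eta G^2}{B\lambda\rho}\Big)^2\bigg].
\end{equation}
\end{theorem}

\begin{proof}
Let $R_G=\eta G^2/(B\lambda)$, $s=\eta\lambda R_G$, and $U_k=\|\x_k-\x^*\|^2$. We start with a fourth moment bound. The vector $\bar\bz=\nabla\psi_k(\x^*)$ is an average of $B$ independent centered vectors of norm at most $G$. So $\eta^2\E\|\bar\bz\|^2\le s$ and $\eta^4\E\|\bar\bz\|^4\le3s^2$.

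Let $\bu=\nabla\psi_k(\x_k)-\bar\bz$. Using $\|\bu+\bar\bz\|^2\le\frac76\|\bu\|^2+7\|\bar\bz\|^2$ and Lemma~\ref{lem:coco}, we get $U_{k+1}\le U_k-P+M$, where
\[
P=\frac\eta4\langle\bu,\x_k-\x^*\rangle\in\Big[0,\frac38U_k\Big],\qquad
M=-2\eta\langle\bar\bz,\x_k-\x^*\rangle+7\eta^2\|\bar\bz\|^2 .
\]
Squaring gives $U_{k+1}^2\le U_k^2-U_kP+2U_kM+2M^2$. Conditionally on $\x_k$, we have $\E P\ge\eta\lambda U_k/4$, $\E M\le7s$, and $\E M^2\le8sU_k+294s^2$. Since $\eta\lambda\le3/2$,
\begin{equation}\label{eq:moment}
\E[U_{k+1}^2\mid\x_k]\le\Big(1-\frac{\eta\lambda}4\Big)U_k^2+30sU_k+588s^2
\le\Big(1-\frac{\eta\lambda}8\Big)U_k^2+2700\,\eta\lambda R_G^2 .
\end{equation}
By Fatou's lemma, $\E\|\x_\infty-\x^*\|^4\le CR_G^2$.

Let $\beta=\varepsilon/4$ and $K=\lceil2\log(1+1/\beta)/(\eta\lambda)\rceil\le C_\varepsilon/(\eta\lambda)$. Fix $\x_1\in\R^d$, and let $\tilde\x_k$ be the projected run that starts at $\Pi_\X\x_1$ and uses the same indices. The two runs agree outside the event $\mathcal E=\{\max_{k\le K+1}U_k>\rho^2\}$. By \eqref{eq:moment}, the process $U_k^2+2700\,\eta\lambda R_G^2(K+1-k)$ is a nonnegative supermartingale for $k\le K+1$. Denote its initial value by $\Lambda$. Then $\Prob(\mathcal E)\le\Lambda/\rho^4$ and $\E U_{K+1}^2\le\Lambda$, so
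\[
\E\|\x_{K+1}-\tilde\x_{K+1}\|^2\le2\,\E\big[(U_{K+1}+\rho^2)\mathbf 1_{\mathcal E}\big]\le4\Lambda/\rho^2 .
\]
Let $\tilde V$ be the right-hand side of \eqref{eq:main} with $\beta$ in place of $\varepsilon$. It follows that
\[
\Var(\Phi(\x_{K+1})\mid\x_1)\le(1+\beta)\tilde V+4(1+1/\beta)\Lambda/\rho^2 .
\]

Now give $\x_1$ the invariant law, so that $\E\Lambda\le C_\varepsilon R_G^2$. Let $V_\infty\le\Var(\x_\infty)<\infty$ be the supremum of $\Var\Phi(\x_\infty)$ over $1$-Lipschitz maps into $\R^m$. We have $(1-\eta\lambda/2)^K\le\beta/(1+\beta)$. The law of total variance and \eqref{eq:contract} give
\[
V_\infty\le(1+\beta)\tilde V+C_\varepsilon R_G^2/\rho^2+\frac\beta{1+\beta}V_\infty .
\]
Rearranging and using $(1+\beta)^3\le1+\varepsilon$ proves \eqref{eq:local}.
\end{proof}

\begin{corollary}\label{cor:local}
In the setting of Theorem~\ref{thm:local}, the following hold.
\begin{enumerate}
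\item[(a)] As $\eta\to0$ with the problem fixed, $\Cov(\x_\infty)\preceq(\frac12+o(1))\,\theta I$.
\item[(b)] If \eqref{eq:glm} holds and $\eta\le B\lambda^2/(L^2(L+\lambda))$, then $\Cov(\x_\infty)\preceq C\theta I$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply \eqref{eq:local} to linear functionals of unit norm. The two terms in brackets have orders $\eta^{3/2}$ and $\eta^2$, which gives (a). Under the conditions of (b), they are at most $4\theta$ and $256\theta$.
\end{proof}

The constant in (a) is optimal. In the additive noise example with $H\succ0$, $\Sigma=\tau H$, and $h=0$, the stationary covariance is $\theta(2I-\eta H)^{-1}\succeq\frac\theta2I$. For this $F$, part (a) says that no convex $h$ increases the covariance to first order in $\eta$. This is an analogue of the Brascamp--Lieb conclusion for anisotropic noise.

When $p_i=1/n$ and $L_i=L$, condition \eqref{eq:LXXstep} implies the step size condition in (b). It also implies $\eta(L+L_h)\le3/2$ as soon as $s_F\ge1/3$. Part (b) thus applies to the three losses of Section~\ref{sec:examples} at these step sizes of \cite{LXX}, for any smooth convex $h$ that makes $\psi$ strongly convex. The factor $1/\lambda$ in their radius does not appear in the variance.

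\section{Roles of the Deterministic Term in Variance and Bias}\label{sec:4}

The term $\omega^2\sqrt{mBT}$ in \eqref{eq:upper} has no counterpart in the least squares theory. We now show that a convex $h$ can create it, so that \eqref{eq:upper} is sharp for the variance of the iterate.

We restrict the parameters by $\eta\lambda\le1/4$ and $\eta G^2\le d\tau/12$. The Assumption already forces $\eta\lambda\le3/2$ and $\eta\operatorname{tr}\Sigma\le3d\tau/2$. Up to constants, the second restriction only says that $G^2$ does not exceed the largest noise variance allowed by $\tau$.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $B,K\ge1$, $\eta,G,\tau>0$, and $\lambda\ge0$ satisfy $\eta\lambda\le1/4$ and $\eta G^2\le d\tau/12$. There are quadratic functions $f_i$ and a convex $h$, satisfying the Assumption with $\X=\R^d$ and uniform sampling, such that the iteration \eqref{eq:sgd} started at the minimizer $\boldsymbol 0$ has
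\[
\Var(\x_{K+1})\ge c\min\big\{BT\omega^2,\ d\theta+\omega^2\sqrt{dBT}\big\}.
\]
For the same $f_i$ and $h=\frac\lambda2\|\x\|^2$, the variance is at most $d\theta/2$.
\end{theorem}

\begin{proof}
Let $m=\lfloor d/2\rfloor\ge d/3$ and write $\x=(\y,\z)\in\R^m\times\R^m$. If $d$ is odd, the remaining coordinate appears only in a term $\frac\lambda2x_d^2$ of $h$ and stays at zero. Take the $n=2m$ components
\[
f_{s,\pm}(\x)=\frac L2\|\y\|^2\mp Gy^{(s)},\quad s=1,\dots,m,\qquad L=\frac{G^2}{m\tau}.
\]
Then $\eta L\le1/4$ and $\Sigma=\tau\nabla^2F$, so the noise condition holds on $\R^d$. At iteration $k$, the noise adds $\omega W_k^{(s)}$ to $y^{(s)}$. Here $W_k^{(s)}$ is a sum of $B$ independent variables, each equal to $1$ or $-1$ with probability $1/(2m)$ apiece and to $0$ otherwise. No noise is added to $\z$.

\emph{A quadratic term.} For $h=\frac\lambda2\|\x\|^2$,
\[
\Var(\x_{K+1})=B\omega^2\sum_{k=0}^{K-1}(1-\eta L-\eta\lambda)^{2k}.
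\]
We have $\eta L+\eta\lambda\le1/2$ and $B\omega^2/(\eta L)=m\theta$. So this variance lies between $c\min\{BT\omega^2,d\theta\}$ and $m\theta$. If $T<8$, then $BT\omega^2\le d\theta$ and the theorem follows. For $T\ge8$, it remains to find an $h$ that gives variance at least $c\min\{BT\omega^2,\omega^2\sqrt{dBT}\}$, since we may then take the worse of the two choices.

\emph{A staircase term.} Let $S:\R\to\R$ be the continuous function with
\[
S(u)=l\omega/2\qquad\text{for }|u-l\omega|\le\omega/8,\quad l\in\mathbb Z,
\]
that is affine, with slope $2/3$, between these intervals. It is odd and nondecreasing, and
\begin{equation}\label{eq:stair}
S(u+l\omega)=S(u)+l\omega/2\quad(l\in\mathbb Z),\qquad |S(u)-u/2|\le\omega/16 .
\end{equation}
Let $n_0=BT/m$, define $\delta>0$ by $\delta^{-4}=6912(3n_0+32)$, and set
\[
h(\y,\z)=\frac12\Big(\frac1{2\eta}-L\Big)\|\y\|^2+\frac\lambda2\|\z\|^2+\frac1\eta\sum_{s=1}^m\int_0^{y^{(s)}+\delta z^{(s)}}S(u)\,du .
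\]
Since $\frac1{2\eta}-L\ge\lambda$, this function is $\lambda$-strongly convex. It is $L_h$-smooth with $\eta(L+L_h)=\frac12+\frac23(1+\delta^2)\le\frac32$.

Fix $s$ and drop it from the notation. The iteration reads
\[
y_{k+1}=\tfrac12y_k-S(y_k+\delta z_k)+\omega W_k,\qquad z_{k+1}=(1-\eta\lambda)z_k-\delta S(y_k+\delta z_k).
\]
Put $W_0=0$ and $e_k=y_k-\omega W_{k-1}$. Because $W_{k-1}$ is an integer, \eqref{eq:stair} gives
\begin{equation}\label{eq:transfer}
e_{k+1}=\tfrac12e_k-S(e_k+\delta z_k),\qquad
z_{k+1}=(1-\eta\lambda)z_k-\delta S(e_k+\delta z_k)-\tfrac12\delta\omega W_{k-1}.
\end{equation}
Thus $\bq_k=(e_k,z_k)$ takes the same gradient steps, but the noise now acts on $z$.

The vector $\bq_k$ is determined by $W_0,\dots,W_{k-2}$. The noiseless step fixes the origin and, by Lemma~\ref{lem:coco}, multiplies squared norms by at most $1-\eta\lambda/2$. With $\varsigma^2=\delta^2\omega^2B/(4m)$, we get
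\begin{equation}\label{eq:q}
\E\big[\|\bq_{k+1}\|^2\mid W_0,\dots,W_{k-2}\big]\le(1-\eta\lambda/2)\|\bq_k\|^2+\varsigma^2 .
\end{equation}
In particular, $\E\|\bq_k\|^2\le2T\varsigma^2$ for $k\le K+1$.

Let $T'=\lfloor T/4\rfloor\ge T/8$ and $k_0=K+1-T'\ge2$. Consider the event
\[
\mathcal G=\{\delta|z_k|\le\omega/24\ \text{ for }k_0-1\le k\le K\}.
\]
By \eqref{eq:q}, $\|\bq_k\|^2+(K-k)\varsigma^2$ is a nonnegative supermartingale on this range. Hence
\[
\Prob(\mathcal G^c)\le3T\varsigma^2(24\delta/\omega)^2=432\,\delta^4n_0 .
\]
By \eqref{eq:stair} and \eqref{eq:transfer}, $|e_k|\le\omega/16+\delta|z_{k-1}|/2$. On $\mathcal G$ we therefore have $|e_k+\delta z_k|\le\omega/8$, and so $S(e_k+\delta z_k)=0$, for $k_0\le k\le K$. On this event $z_{K+1}=u+M$, where
\[
u=(1-\eta\lambda)^{T'}z_{k_0},\qquad M=-\frac{\delta\omega}2\sum_{k=k_0}^K(1-\eta\lambda)^{K-k}W_{k-1}.
\]
The variable $M$ is symmetric and independent of $u$. The factors $(1-\eta\lambda)^{K-k}$ lie in $[1/2,1]$, since $\eta\lambda T'\le1/2$. Expanding $M$ into its $BT'$ independent summands gives
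\[
\E M^2\ge\frac{\delta^2\omega^2n_0}{128},\qquad
\E M^4\le3(\E M^2)^2+\frac{\delta^2\omega^2}4\E M^2\le\Big(3+\frac{32}{n_0}\Big)(\E M^2)^2 .
\]
By Cauchy--Schwarz and the choice of $\delta$, $\E[M^2\mathbf 1_{\mathcal G^c}]\le\frac14\E M^2$. It follows that
\[
\E z_{K+1}^2\ge\E[M^2\mathbf 1_{\{uM\ge0\}}]-\E[M^2\mathbf 1_{\mathcal G^c}]\ge\tfrac14\E M^2 .
\]
Finally, $\E z_{K+1}=0$, because the recursion is odd and the noise is symmetric. Summing over $s$ gives
\[
\Var(\x_{K+1})\ge\frac{\delta^2\omega^2BT}{512}\ge c\,\omega^2BT\min\{1,n_0^{-1/2}\}=c\min\{BT\omega^2,\omega^2\sqrt{mBT}\}.
\]
Since $m\ge d/3$, this completes the proof.
\end{proof}

To see the size of the effect, take $d=2$ and $0<\lambda\le L$ in this construction, and let $K\to\infty$. A ridge term gives variance of order $\theta$. By Corollary~\ref{cor:T} and Theorem~\ref{thm:lower}, the worst admissible $h$ multiplies this by a factor of order
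\[
1+\sqrt{\frac{\eta L^2}{B\lambda}}=1+\sqrt{\frac{\eta\lambda s_F}{2}} .
\]
The parameter $s_F$ of \cite{LXX} thus determines when amplification is possible. The factor is bounded under \eqref{eq:LXXstep}, and it has order $\sqrt{L/\lambda}$ for $B=1$ and $\eta\asymp1/L$. The extra variance appears in a coordinate on which no sampled function depends.

The construction uses the fact that sampling noise can be confined to a lattice. The iterates mostly land on the flat parts of $S$, where $h$ passes the noise on to $z$ without adding a restoring force. The next result shows that Gaussian noise does not allow this.

\begin{proposition}\label{prop:gauss}
Under the Assumption, let $F$ be quadratic and let $\Sigma\preceq\tau\nabla^2F$ be constant. Consider
\[
\x_{k+1}=\x_k-\eta\nabla\psi(\x_k)+\eta B^{-1/2}\Sigma^{1/2}\bw_k,
\]
with $\x_1$ fixed and independent standard Gaussian vectors $\bw_k$. Then $\Cov(\x_{K+1})\preceq15\,\theta I$ for every $K$.
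\end{proposition}

\begin{proof}
Compare two runs with inputs $\bw_k$ and $\bw_k'$. Write
\[
\bv=\x_k-\x_k',\quad \bu_1=\nabla\psi(\x_k)-\nabla\psi(\x_k'),\quad \bu_2=\eta B^{-1/2}\Sigma^{1/2}(\bw_k-\bw_k'),
\]
and let $D=\langle\bu_1,\bv\rangle$ and $b=\|\bw_k-\bw_k'\|$. Then $\eta\|\bu_1\|^2\le\frac32D$, $\langle\bu_2,\bv\rangle\le b\sqrt{\theta\eta D}$, and $\|\bu_2\|^2\le\frac32\theta b^2$. Using $\|\bu_2-\eta\bu_1\|^2\le\frac76\eta^2\|\bu_1\|^2+7\|\bu_2\|^2$, we get
\[
\|\x_{k+1}-\x_{k+1}'\|^2\le\|\bv\|^2-\frac{\eta D}4+2b\sqrt{\theta\eta D}+\frac{21}2\theta b^2\le\|\bv\|^2+15\theta b^2 .
\]
So $\x_{K+1}$ is a $\sqrt{15\theta}$-Lipschitz function of $(\bw_1,\dots,\bw_K)$, and the Gaussian Poincar\'e inequality applies.
\end{proof}

A Gaussian model with the correct drift and the correct noise covariance can therefore underestimate the variance of SGD by an arbitrarily large factor. If $h$ is also quadratic, the covariance of the iterate depends on the additive noise only through $\Sigma$. The proposition then applies to the sampled iteration too, so a nonquadratic $h$ is needed for the amplification in Theorem~\ref{thm:lower}.

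Finally, one may ask whether our variance bounds extend to the distance from $\x^*$, which would improve the radius $R$. They do not, even for arbitrarily small steps. That a discontinuous Hessian can create a bias of order $\sqrt\eta$ is known \cite{ZHCX}. The next example shows that the bias can also carry the full factor $1/\lambda$ while the variance does not.

\begin{theorem}\label{thm:bias}
Let $0<\lambda\le L$, $\delta=\sqrt{\lambda/L}$, and $\eta\le\min\{3/(8L),B\lambda/L^2\}$. On $\R^2$, take uniform sampling and
\[
f_\pm(y,z)=\frac L2y^2\mp Gy,\qquad h(y,z)=\frac\lambda2z^2+\frac L2(y-\delta z)_+^2 .
\]
Then $\x^*=\boldsymbol 0$, $\sigma_F=G^2/B$, and
\[
\|\E\x_\infty-\x^*\|^2\ge\frac{\eta\sigma_F}{216\,\lambda},\qquad \Var(\x_\infty)\le C\,\frac{\eta\sigma_F}{L}.
\]
\end{theorem}

\begin{proof}
The Assumption holds with $\X=\R^2$, $L_h=3L$, and $\tau=G^2/L$, so that $\theta=\eta\sigma_F/L$. Corollary~\ref{cor:T} gives $\Var(\x_\infty)\le C\theta(1+\sqrt{\eta L^2/(B\lambda)})\le2C\theta$.

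For the bias, start at the origin. Let $u_k=y_k-\delta z_k$ and $\mu=\lim_k\E(u_k)_+$. Let $\tilde y_k$ be the first coordinate of the run with the same indices and $h=0$, and put $w_k=\tilde y_k-y_k$. Then
\[
\delta z_{k+1}=(1-\eta\lambda)\delta z_k+\eta\lambda(u_k)_+,\qquad w_{k+1}=(1-\eta L)w_k+\eta L(u_k)_+ .
\]
Hence $\delta z_k$ and $w_k$ are nonnegative, and both of their means tend to $\mu$. Since $\tilde y_k=u_k+\delta z_k+w_k$ is symmetric,
\[
\limsup_k\E|\tilde y_k|=2\limsup_k\E(\tilde y_k)_+\le6\mu .
\]
The variable $\tilde y_k$ is a weighted sum of independent signs, so $\E\tilde y_k^4\le3(\E\tilde y_k^2)^2$. H\"older's inequality then gives $(\E|\tilde y_k|)^2\ge\frac13\E\tilde y_k^2$. Moreover, $\E\tilde y_k^2\to\theta/(2-\eta L)\ge\theta/2$. Therefore $\mu^2\ge\theta/216$, and
\[
(\E z_\infty)^2=\frac{\mu^2}{\delta^2}\ge\frac{\eta\sigma_F}{216\,\lambda}.\qedhere
\]
\end{proof}

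Whenever \eqref{eq:LXXstep} also holds, the squared bias in this example is at least $R/432$, while the variance is $O(R\lambda/L)$. Comparing independent runs then underestimates the mean squared error by a factor of order $L/\lambda$, and averaging them removes almost none of it.

\section{Conclusions}\label{sec:5}

Can a term whose gradient is exact make SGD noisier? Under the noise condition, it can, and we have determined by how much. To first order in the step size, the stationary covariance is at most $\frac{\eta\tau}{2B}I$ for every convex $h$. At a finite step size, $h$ can use the discreteness of sampling to add variance of order $\eta^2G^2\sqrt{dT}/B^{3/2}$, up to the classical bound, and it can add no more than that order. Its effect on the mean can be much larger, and can account for the whole radius of \cite{LXX} up to a constant.

Two questions remain open. Our lower bound uses a term with $L_h$ of order $1/\eta$, and we do not know the sharp amplification when $\eta L_h$ is small. Our upper bound uses the convexity of each component, and we do not know whether it persists when only $\psi$ is strongly convex, as assumed in \cite{LXX}.

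\end{document}
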